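# Classification Capacity of Zero-Mean Gaussian Mixtures to Within a Constant: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Nokleby, Calderbank, and Rodrigues studied the classification of zero-mean complex Gaussian signals of dimension $N$ from $M\le N$ noisy linear measurements, with $T$ samples per class. Their capacity theorem states that at high SNR the classification capacity is within a constant of $M^*(M-M^*)\log\mathrm{SNR}$, where $M^*=\min\{T,\lfloor M/2\rfloor\}$. We give an elementary argument that uses no results on fading channels. It shows that the capacity is, to within a constant, the logarithm of one weighted volume, and it estimates that volume by Gaussian elimination. This proves the theorem, including the form of the near-optimal classes, except when $M$ is odd and $T>M/2$. In that case the stated upper bound is false, and the same argument shows that the missing term is $\log\log\mathrm{SNR}$.**

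## I. INTRODUCTION

A classifier that sees only a few noisy linear measurements of a signal can distinguish only a limited number of classes. For zero-mean Gaussian mixture models, Nokleby, Calderbank, and Rodrigues [1] measured this limit by the *classification capacity*. Their main result on it [1, Theorem 1] gives the high-SNR capacity up to a constant and states that isotropically oriented classes attain this value. Our subject is that theorem. We do not treat their separate bounds on the diversity-discrimination tradeoff.

The proof in [1] is a reduction to the non-coherent multiple-antenna (MIMO) channel. The substantive work is imported: the capacity estimate comes from Zheng and Tse [2], and the structure of optimal inputs from Marzetta and Hochwald [3]. Yang, Durisi, and Riegler [4] later simplified and sharpened part of [2], under a restriction on the number of transmit antennas that excludes the channel needed here. The simplest converse we know for arbitrary dimensions is that of Ngo, Yang, and Guillaud [5], which also covers non-Gaussian fading. It constructs an auxiliary distribution on the factors of the singular value decomposition and uses the Jacobian of that decomposition. It determines the coefficient of $\log\mathrm{SNR}$ but not a bounded remainder, and achievability is left to a separate pilot scheme.

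Our contribution is a single short argument for both bounds. We weight each $M\times T$ matrix $X$ by $\det(\mathbf I+XX^H)^{-T}$. Used as an output density, this weight cancels the conditional entropy and gives the converse. Used as an input density, it cancels the same term and gives achievability. It remains to integrate the weight over a ball, and Gaussian elimination reduces this to a product of scalar integrals. We need no eigenvalue density, no integration over Stiefel or Grassmann manifolds, and no theorem on the structure of optimal inputs.

The argument also corrects the statement. When $M$ is odd and $T>M/2$, one of the scalar integrals grows logarithmically, and the capacity contains an additional $\log\log\mathrm{SNR}$. For $M=1$ this is the known behavior of fast fading [6], [7]. We have not found it recorded for odd $M\ge3$.

Several ingredients are borrowed. Bounding capacity through an auxiliary output density is the duality method of Lapidoth and Moser [7], and for $M=T=1$ our input is essentially their log-uniform input. Bounding the output entropy from below by conditioning on the fading is also standard. The application of Jensen's inequality to $\log\det(\mathbf I+YY^H)$ and the exponents $M+1-2i$ appear in [5], which is the closest earlier work. Our weight plays the role of the maximized likelihood in Shtarkov's universal codes [8]. Complete pivoting is classical [9], and related changes of variables produce a parity-dependent double logarithm in reduced-rank regression [10].

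Section II fixes the model. Section III proves the capacity bounds, and Section IV concludes.

## II. SYSTEM MODEL

### A. Signal Model

Fix positive integers $M\le N$ and $T$. As in [1], the observation at each time index is

$$
Y=\sqrt{\mathrm{SNR}}\,\Phi UH+Z. \tag{1}
$$

Here $\Phi\in\mathbb C^{M\times N}$ is a fixed sensing matrix, and $U\in\mathbb C^{N\times N}$ specifies the class with covariance $UU^H$. The matrices $H\in\mathbb C^{N\times T}$ and $Z\in\mathbb C^{M\times T}$ have independent $\mathcal{CN}(0,1)$ entries, drawn afresh at each index. A batch of classes $U[1],\dots,U[K]$ must satisfy

$$
\|\Phi\|_F^2\le M,\qquad \frac1K\sum_{k=1}^K\|U[k]\|_F^2\le N. \tag{2}
$$

Throughout, we write

$$
s=N\cdot\mathrm{SNR},\qquad M^*=\min\{T,\lfloor M/2\rfloor\},\qquad
\varepsilon=\begin{cases}1,& M\text{ odd and }T>M/2,\\ 0,&\text{otherwise,}\end{cases}
$$

and we assume $s\ge2$. Logarithms are to base 2. The symbol $O(1)$ denotes a quantity bounded in terms of $M$ and $T$ alone. Likewise, $f\asymp g$ means that $f/g$ lies between two positive constants depending only on $M$ and $T$.

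### B. Relation to Non-coherent MIMO Communication

If $\Phi U$ is replaced by an arbitrary $M\times N$ input of average energy at most $MN$, then (1) becomes the non-coherent MIMO channel with $N$ transmit antennas, $T$ receive antennas, and coherence time $M$. This is the correspondence exploited in [1]. We use it only in Remark 2, to carry our result back to that channel.

## III. BATCH CLASSIFICATION

### A. Classification Capacity

**Definition 1:** A rate $R$ is *achievable* if, as $K\to\infty$, there are collections of more than $2^{KR}$ batches satisfying (2) whose members can be identified from $Y[1],\dots,Y[K]$ with vanishing error probability. The *classification capacity* $C=C_{N,M,T}(\mathrm{SNR})$ is the supremum of the achievable rates.

Since (1) is a memoryless channel with an additive input cost, the channel coding theorem [11, Ch. 7] gives

$$
C=\sup\left\{I(U;Y):\ \|\Phi\|_F^2\le M,\ \ \mathbb E\|U\|_F^2\le N\right\}. \tag{3}
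$$

Given $U$, the columns of $Y$ are independent $\mathcal{CN}(0,\Sigma)$ vectors, where $\Sigma=\mathbf I+\mathrm{SNR}\,\Phi UU^H\Phi^H$. Therefore

$$
h(Y\mid U)=T\,\mathbb E\log\det\Sigma+MT\log(\pi e). \tag{4}
$$

Because $\|\Phi U\|_F\le\|\Phi\|_F\|U\|_F$, every input allowed in (3) satisfies

$$
\mathbb E\|Y\|_F^2=T\,\mathbb E\operatorname{tr}\Sigma\le MT(1+s)\le 2MTs. \tag{5}
$$

In particular, $h(Y)$ and $h(Y\mid U)$ are finite.

### B. Classification Capacity Bounds

For $X\in\mathbb C^{M\times T}$, define the weight and the weighted volume

$$
w(X)=\det(\mathbf I+XX^H)^{-T},\qquad V(s)=\int_{\|X\|_F^2\le s}w(X)\,dX,
$$

where $dX$ is Lebesgue measure. The lower bound will use classes of the form substituted in [1, Eq. (18)].

**Definition 2:** Let $W$ be a fixed $M\times M$ unitary matrix. An *isotropic input* is an input allowed in (3) of the form

$$
\Phi=[\,W\ \ 0\,],\qquad U=\begin{bmatrix}\Theta D&0\\0&0\end{bmatrix},
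$$

where $\Theta$ is an isotropically (Haar) distributed $M\times M$ unitary matrix and $D$ is an independent, nonnegative diagonal matrix.

We first show that the weighted volume determines the capacity.

**Lemma 1:** For $s\ge2$, we have $C=\log V(s)+O(1)$. For every $W$, some isotropic input has $I(U;Y)\ge\log V(s)-O(1)$.

*Proof: Upper bound.* Consider the probability density $q(X)=w(X)e^{-\|X\|_F^2/s}/J$, where $J$ is the normalizing constant. For $u\ge1$ we have $w(\sqrt u\,X)\le w(X)$, so rescaling gives $V(us)\le u^{MT}V(s)$. Writing $e^{-t}=\int_t^\infty e^{-u}\,du$, we obtain

$$
J=\int_0^\infty e^{-u}\,V(us)\,du\le\bigl(1+(MT)!\bigr)V(s).
$$

Take any input allowed in (3). Nonnegativity of relative entropy and (5) give

$$
h(Y)\le-\mathbb E\log q(Y)\le\log V(s)+T\,\mathbb E\log\det(\mathbf I+YY^H)+O(1).
$$

By concavity of $\log\det$, and since $\mathbf I\preceq\Sigma$,

$$
\mathbb E\left[\log\det(\mathbf I+YY^H)\mid U\right]\le\log\det(\mathbf I+T\Sigma)\le\log\det\Sigma+M\log(1+T).
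$$

Subtracting (4) leaves $I(U;Y)\le\log V(s)+O(1)$.

*Lower bound.* Let $X$ have density $w/V(s)$ on the ball $\|X\|_F^2\le s$. Put $Y'=XG+Z$, where $G$ is an independent $T\times T$ matrix of independent $\mathcal{CN}(0,1)$ entries. Then

$$
\begin{aligned}
h(X)&=\log V(s)+T\,\mathbb E\log\det(\mathbf I+XX^H),\\
h(Y'\mid X)&=MT\log(\pi e)+T\,\mathbb E\log\det(\mathbf I+XX^H),\\
h(Y')&\ge h(Y'\mid G,Z)=h(X)+M\,\mathbb E\log|\det G|^2.
\end{aligned}
$$

The last expectation is finite, because Gram–Schmidt expresses $|\det G|^2$ as a product of gamma variables of shapes $1,\dots,T$. Hence $I(X;Y')\ge\log V(s)-O(1)$.

To obtain an isotropic input, let $D^2$ be the diagonal matrix of the ordered eigenvalues of $XX^H/\mathrm{SNR}$. Then $\|\Phi\|_F^2=M$ and $\|U\|_F^2\le s/\mathrm{SNR}=N$. The random matrices

$$
\Sigma=\mathbf I+\mathrm{SNR}\,(W\Theta)D^2(W\Theta)^H\qquad\text{and}\qquad \mathbf I+XX^H
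$$

have the same eigenvalues, and both laws are invariant under unitary conjugation. They therefore have the same law. In each channel the input affects the Gaussian output columns only through this covariance, so $I(U;Y)=I(X;Y')$. ∎

Next we estimate the weighted volume.

**Lemma 2:** For $s\ge2$, we have $V(s)\asymp s^{M^*(M-M^*)}(\log s)^{\varepsilon}$.

*Proof:* Put $m=\min\{M,T\}$. Let $\mathcal S$ be the set of products

$$
X=L\,\operatorname{diag}(a_1,\dots,a_m)\,B,\qquad a_i\in\mathbb C\setminus\{0\}, \tag{6}
$$

where $L\in\mathbb C^{M\times m}$ is lower triangular, $B\in\mathbb C^{m\times T}$ is upper triangular, and both have ones on the diagonal and all entries of modulus at most one.

Every matrix of rank $m$ lies in $\mathcal S$ after a permutation of its rows and columns. Indeed, move an entry of largest modulus to the top left corner and call it $a_1$. Dividing the first column and first row by $a_1$ gives the first column $\ell$ of $L$ and the first row $r$ of $B$. Subtract $a_1\ell r$ and repeat on the remaining block, which has rank $m-1$. Later permutations only reorder the off-diagonal entries of $\ell$ and $r$.

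Permutations preserve $w$, the norm, and Lebesgue measure, and almost every matrix has rank $m$. Restricting the integral $V(s)$ to $\mathcal S$ thus changes it by a factor of at most $M!\,T!$.

We use (6) as coordinates on $\mathcal S$. For $p,q>i$,

$$
X_{ii}=a_i+\cdots,\qquad X_{pi}=a_iL_{pi}+\cdots,\qquad X_{iq}=a_iB_{iq}+\cdots,
$$

where the omitted terms involve only variables from steps $j<i$. The parametrization is therefore injective, and its complex derivative is triangular with determinant $\prod_i a_i^{M+T-2i}$. With $\lambda_i=|a_i|^2$, its real Jacobian is $\prod_i\lambda_i^{M+T-2i}$.

The factors $L$ and $B$ range over compact sets of rank-$m$ matrices, so their $m$ singular values are all $\asymp1$. By the min-max principle, the ordered singular values of $X$ agree with the ordered $|a_i|$ up to constant factors. Consequently, for some $b=b(M,T)\ge1$,

$$
w(X)\asymp\prod_{i=1}^m(1+\lambda_i)^{-T},\qquad b^{-1}\max_i\lambda_i\le\|X\|_F^2\le b\max_i\lambda_i .
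$$

Integrating out the free entries of $L$ and $B$ and the phases of the $a_i$ contributes a constant. Hence $V(s)$ lies between positive constant multiples of $F(s/b)$ and $F(bs)$, where

$$
F(t)=\prod_{i=1}^m\int_0^t\frac{\lambda^{M+T-2i}}{(1+\lambda)^T}\,d\lambda .
$$

The $i$th integrand is positive for $\lambda>0$, bounded near zero, and asymptotic to $\lambda^{M-2i}$ at infinity. For both $t=s/b$ and $t=bs$, the $i$th integral is therefore

$$
\asymp\begin{cases}s^{M+1-2i},&2i\le M,\\ \log s,&2i=M+1,\\ 1,&2i>M+1.\end{cases}
$$

Among $1\le i\le m$, the first case occurs exactly for $i\le M^*$, and $\sum_{i=1}^{M^*}(M+1-2i)=M^*(M-M^*)$. The second case occurs once if $\varepsilon=1$ and never otherwise. ∎

The capacity theorem now follows.

**Theorem 1:** For all $1\le M\le N$, $T\ge1$, and $s=N\cdot\mathrm{SNR}\ge2$,

$$
C_{N,M,T}(\mathrm{SNR})=M^*(M-M^*)\log s+\varepsilon\log\log s+O(1). \tag{7}
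$$

For every unitary $W$, an isotropic input achieves the capacity to within $O(1)$. In particular, if $\varepsilon=0$, there are constants $c_1,c_2$ independent of SNR such that, throughout this range,

$$
M(c_1-\log M)\le C_{N,M,T}(\mathrm{SNR})-M^*(M-M^*)\log\mathrm{SNR}\le Mc_2. \tag{8}
$$

If $\varepsilon=1$, the lower bound in (8) still holds, but no constant $c_2$ satisfies the upper bound.

*Proof:* Lemmas 1 and 2 give (7) and the claim about isotropic inputs. The rest follows because $\log s=\log\mathrm{SNR}+\log N$, while $\log\log s$ is nonnegative and unbounded. ∎

Inequality (8) is the assertion of [1, Theorem 1]. Some lower limit on the SNR is implicit there, since for $M\ge2$ the middle expression diverges as $\mathrm{SNR}\to0$. When $\varepsilon=0$ we have $N\ge M\ge2$, so our range includes every $\mathrm{SNR}\ge1$.

**Remark 1:** Theorem 1 also yields the low-dimensional classes described in [1]. Let $M\ge2$, keep only $M^*$ columns of $Y$, and apply the construction with $T$ replaced by $M^*$. Then $D$ has rank $M^*$ almost surely, and the range of $\Theta D$ is uniform on the Grassmann manifold of $M^*$-dimensional subspaces of $\mathbb C^M$. These classes achieve the lower bound in (8).

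When $\varepsilon=1$, keeping $M^*+1$ columns instead gives classes of rank $M^*+1$ that achieve (7). Informally, the Grassmann manifolds for ranks $M^*$ and $M^*+1$ then have equal dimension. The strength of the extra direction can vary over about $\log s$ scales at no cost, and the choice of scale carries $\log\log s$ bits.

**Remark 2:** The upper bound in Lemma 1 uses the input constraints only through (5), and the input in the lower bound is also admissible for the MIMO channel of Section II-B. For $N\ge M$ and $s\ge2$, formula (7) therefore gives the capacity of that channel per coherence block as well. The bounded-remainder formula quoted from [2] in [1, Eq. (19)] and [4, Eq. (1)] thus needs the same correction. For example, $N=M=3$ and $T=2$ give $2\log\mathrm{SNR}+\log\log\mathrm{SNR}+O(1)$ bits per block at high SNR. The coefficient of $\log\mathrm{SNR}$ is unaffected. So is the main theorem of [4], which assumes at most $\min\{T,\lfloor M/2\rfloor\}$ transmit antennas.

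## IV. CONCLUSION

For zero-mean Gaussian classes with $M\le N$ and $N\cdot\mathrm{SNR}\ge2$, we have determined the classification capacity up to a constant depending only on $M$ and $T$. One weight supplies both the converse and the near-optimal classes, and Gaussian elimination estimates its integral. This proves the capacity theorem of [1] for all dimensions in which it is true and supplies the missing double logarithm in the others. We have not tried to optimize the constant, and the argument does not identify its limiting value.
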